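\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mb}[1]{\mathbf{#1}}

\title{Concentration of structured nonlinear embeddings\\ via a change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the concentration theorem of Choromanski and Fagan for nonlinear embeddings computed with structured Gaussian matrices. The proof compares the density of the structured projections with that of the unstructured ones. This transfers every tail bound from one setting to the other, whatever the nonlinearity, and treats bounded and unbounded functions together. It also strengthens the theorem: all terms involving the chromatic number, the coherence and the sensitivity of the nonlinearity disappear. One constant in the printed statement is incorrect in general. We give a counterexample and prove the theorem with that constant corrected.
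\end{abstract}

\section{Introduction}

Many kernels and similarity measures can be estimated by multiplying the data by a Gaussian matrix and applying a nonlinear function to each coordinate of the result. A circulant or Toeplitz matrix does this faster and in less space, but its rows are dependent. Choromanski and Fagan \cite{CF} proved that the estimate still concentrates, for a wide class of structured matrices called $\cP$-models and for general nonlinear functions of $k$ data points.

Their proof writes the structured projections as inner products of one Gaussian vector with certain directions. It colors the so-called coherence graphs to show that these directions are nearly orthogonal, and makes them exactly orthogonal by the Gram--Schmidt process. The resulting perturbation must then be passed through a possibly discontinuous function. For bounded functions this is done by counting the rows that are sensitive to it. For unbounded ones it takes a separate large deviation argument, uniform over the perturbations.

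Near-orthogonality also underlies the results on binary embeddings in \cite{hashed,Yu,Oymak} and the moment bounds for particular kernels in \cite{CS}. The closest later works we know of are \cite{Triple,spinners}. They replace the coloring by a Hanson--Wright bound, which Oymak \cite{Oymak} had used for circulant matrices, and then apply a multivariate Berry--Esseen theorem. This covers discrete matrices too. However, it compares only probabilities of convex sets and their finite unions, with an additive error $n^{-2/5}\log^3 n$ per set, so it does not give the theorem of \cite{CF}. Mahabadi, Silwal and Wagner \cite{MSW} use Brascamp--Lieb inequalities to obtain nearly subgaussian tails for any number of features, for radial kernels and the Fastfood map.

Our proof perturbs nothing. A Gaussian vector whose covariance is close to the identity has density at most $1+o(1)$ times the standard one, outside a set of exponentially small probability. An event that is rare for the unstructured matrix is therefore rare for the structured one, and we never need to know what the event is. To control the covariance we observe that the cross-correlation matrices of a $\cP$-model are contractions, which makes the coloring unnecessary. The argument rests on two lemmas of a few lines each. The only result we quote is McDiarmid's inequality, which \cite{CF} also uses and which we apply only to the unstructured estimator.

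The ingredients are classical. Flattening by a randomized Hadamard matrix is due to Ailon and Chazelle \cite{AC}. We use it as \cite{CF} does, and we split the covariance into diagonal and off-diagonal parts in the same way. Lemma~\ref{lem:signs} is the random-partition decoupling argument \cite{BT,Ver}, familiar from the proof of the Hanson--Wright inequality in \cite{RV}; for cyclic shifts such a bound is \cite[Lemma~7]{Yu}. Bounding a ratio of Gaussian densities outside a small set, as in Lemma~\ref{lem:density}, is standard in differential privacy (see \cite{BBDS}). Our contribution is to show that these steps suffice for the whole theorem.

The remaining sections are arranged as follows:
\begin{itemize}
\item Section~\ref{sec:mechanism} recalls the structured mechanism,
\item Section~\ref{sec:results} states the results and compares them with the printed theorem,
\item Appendix~\ref{app:proof} contains the entire proof; Appendices~\ref{app:counter} and~\ref{app:remarks}, on which it does not depend, contain the counterexample and two supplements.
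\end{itemize}

\section{Structured mechanism for nonlinear embeddings}
\label{sec:mechanism}

The setting is that of \cite{CF}. Logarithms are natural, and $\|\cdot\|$ is the spectral norm.

\subsection{Problem formulation}

Fix Borel functions $f:\R\to\R$, $\beta:\R^k\to\R$ and $\Psi:\R^m\to\R$. For $m\times k$ arrays $\mb x$ and $\mb y$ put
\[
h(\mb x)=\Psi\big(\beta(x_{1,1},\dots,x_{1,k}),\dots,\beta(x_{m,1},\dots,x_{m,k})\big),
\qquad F(\mb y)=h(f(\mb y)),
\]
where $f$ acts entrywise. Let $\mb V$ be the matrix with columns $\mb v^1,\dots,\mb v^k\in\R^n$, and let $\mb R\in\R^{m\times n}$ have independent $\mathcal N(0,1)$ entries. The quantity to be estimated, assumed finite, is
\[
\Lambda_f(\mb V)=\E[F(\mb Y)],\qquad \mb Y=\mb R\mb V .
\]
A \emph{tuple} $\mb V$ consists of $k$ linearly independent points of a dataset $\mathcal X\subset\R^n$ of size $N$. To match the count $\binom Nk$ in \cite{CF}, each set of $k$ points is taken in one fixed order. If $\beta$ is not symmetric and all orders are wanted, the bounds below are multiplied by $k!$.

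\subsection{Structured linear projections}

\begin{definition}[$\cP$-model]
A $\cP$-model is a sequence of matrices $\mb P_1,\dots,\mb P_m\in\R^{t\times n}$, each with orthonormal columns. Its structured matrix $\mb A\in\R^{m\times n}$ has rows $\mb g^\top\mb P_i$, where $\mb g\sim\mathcal N(0,\mb I_t)$.
\end{definition}

Orthonormality combines the two standing assumptions of \cite{CF}, the normalization property and the orthogonality condition. Circulant, Toeplitz and Hankel Gaussian matrices all arise in this way.

\begin{definition}[Parameters of a $\cP$-model]
Let $\sigma_{i,i'}(a,b)$ be the $(a,b)$ entry of $\mb P_i^\top\mb P_{i'}$. The unicoherence and the coherence are
\[
\tilde\mu=\max_{i\ne i'}\sum_a|\sigma_{i,i'}(a,a)|,
\qquad
\mu=\max_{i,i'}\Big(\frac1n\sum_{a<b}\sigma_{i,i'}(a,b)^2\Big)^{1/2}.
\]
The coherence graph $\mathcal G_{i,i'}$ has a vertex $\{a,b\}$ for each $a<b$ with $\sigma_{i,i'}(a,b)\neq0$, and intersecting pairs are adjacent. The largest chromatic number of these graphs is $\chi$.
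\end{definition}

Only $\tilde\mu$ enters our proof. It is zero for the three families above.

\subsection{The algorithm}

Let $\mb H$ be a normalized Hadamard matrix, that is, an orthogonal matrix with entries $\pm n^{-1/2}$. Let $\mb D_0,\mb D_1$ be diagonal matrices of uniform random signs, all independent of each other and of $\mb g$. For a tuple $\mb V$ the algorithm returns
\[
F(\widehat{\mb Y}),\qquad \widehat{\mb Y}=\mb A\mb D_1\mb H\mb D_0\mb V .
\]

\section{Theoretical results}
\label{sec:results}

We first name the probabilities to be compared and the constants that control them.

\begin{definition}[Failure probabilities]
For $K>0$ let
\begin{align*}
p_{fail}(K)&=\Prob\big[\,|F(\widehat{\mb Y})-\Lambda_f(\mb V)|>K\text{ for some tuple }\mb V\big],\\
q(K)&=\max_{\mb V}\ \Prob\big[\,|F(\mb Y)-\Lambda_f(\mb V)|>K\big].
\end{align*}
Thus $q$ refers to the unstructured estimator and a single tuple. We also write
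\[
p_0=2nk\,e^{-\log^2(n)/8}+\sqrt{2mk/\pi}\;e^{-mk/2}.
\]
\end{definition}

\begin{definition}[Bounded differences]
Let $\rho_{i,j}$ be the supremum of $|h(\mb x)-h(\mb x')|$ over arrays that differ only in entry $(i,j)$. Let $\bar\rho_i$ be the same supremum over arrays that differ only in row $i$, and let $M=\sup|\beta|$. Here the arguments of $\beta$ range over a fixed set containing the values of $f$, such as $\R$ or the range of $f$.
\end{definition}

\begin{definition}[Legendre transform]
For a tuple let $B=\beta(f(Y_{1,1}),\dots,f(Y_{1,k}))$ and
$\mathcal L(x)=\sup_{s\in\R}\big(sx-\log\E[e^{s(B-\E B)}]\big)$.
\end{definition}

We prove the main theorem of \cite{CF} in the following form.

\begin{theorem}
\label{thm:main}
Assume $\tilde\mu=o(n/\log^2 n)$. For $n$ large enough, depending only on $mk$ and on the rate in this assumption, every dataset of size $N$ and every $K>0$ satisfy
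\begin{equation}
\label{eq:main}
p_{fail}(K)\le\binom Nk\big(p_0+q(K)\big).
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] $q(K)\le2e^{-2K^2/\nu}$ with $\nu=\sum_i\bar\rho_i^{\,2}\le k\sum_{i,j}\rho_{i,j}^2$. If the vectors in each tuple are pairwise orthogonal, one may also take $\nu=\sum_{i,j}\rho_{i,j}^2$.
\item[(b)] Let $\Psi$ be the arithmetic mean and let $c_1,\alpha>0$. If $\mathcal L(x)\ge c_1|x|^\alpha$ for all tuples and all $|x|\le1$, then $q(m^{-1/(2\alpha)})\le2e^{-c_1\sqrt m}$.
\end{enumerate}
\end{theorem}

\paragraph{Comparison with the printed statement.}
The statement in \cite{CF} has further parameters $\lambda,\epsilon>0$ and $0\le\bar m\le m$, and three further nonnegative quantities. The number $\Delta^\Psi_a$ is the largest change of $\Psi$ when one argument moves by at most $a$. The number $p_{\lambda,\epsilon}$ is the probability that, for some tuple from the domain, moving each of the $k$ projections of a Gaussian row by at most $\epsilon$ can change $B$ by more than $\lambda$. The number $\tilde\beta_\epsilon$ is the largest change of $\E[B]$ under a fixed such move. Put
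\begin{align*}
err&=K+\bar m\Delta^\Psi_M+(m-\bar m)\Delta^\Psi_\lambda,\\
p_{struct}&=2km\chi\, e^{-\frac{n}{8\chi^2\mu^2\log^6 n}}+k^2m^2\chi\, e^{-\frac{\epsilon^2\sqrt n}{8\chi^2\mu^2\log^4 n}} .
\end{align*}
For $\tilde\mu=o(n/\log^2n)$ and $n$ large enough, the assertion in the case $M<\infty$ is
\begin{equation}
\label{eq:CF1}
p_{fail}(err)\le\binom Nk\Big(p_{struct}+p_0+\sum_{j=\bar m+1}^m\frac{(p_{\lambda,\epsilon}m)^j}{j!}+2e^{-2K^2/\nu}\Big).
\end{equation}
In the case $M=\infty$, under hypotheses that include those of (b), it is
\begin{equation}
\label{eq:CF2}
p_{fail}\big(\tilde\beta_\epsilon+m^{-1/(2\alpha)}\big)\le\binom Nk\Big(p_{struct}+p_0+O(e^{-\Omega(\sqrt m)})\Big).
\end{equation}
Since $p_{fail}$ is nonincreasing, Theorem~\ref{thm:main} implies both, for all $\lambda,\epsilon,\bar m$ at once, with $\nu$ as in (a).

The value of $\nu$ is the one correction. In \cite{CF} it is $\sum_{i,j}\rho_{i,j}^2$ for all tuples. That value comes from applying McDiarmid's inequality to the $mk$ entries of $\mb Y$, which are independent only when the tuple is orthogonal. \emph{With that value, \eqref{eq:CF1} is false in general}, as Appendix~\ref{app:counter} shows. The defect lies in the unstructured estimate: by \eqref{eq:main}, the printed value is valid for the structured estimator whenever it is valid for the unstructured one. In particular it is valid in the following example.

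\paragraph{Example: product kernels.}
Let $k=2$, let $\beta(x,y)=xy$ on the range of $f$, and let $\Psi$ be the mean. Suppose that $f$ is bounded and $\inf f\le0\le\sup f$, as for the step function, the sine and the cosine. Then
\[
\bar\rho_i=\rho_{i,1}=\rho_{i,2}=\frac{(\sup f-\inf f)\sup|f|}{m},
\]
so our $\nu$ is half the printed one. For the step function, which gives the angular kernel, we get $p_{fail}(K)\le\binom N2(p_0+2e^{-2mK^2})$.

\medskip
Theorem~\ref{thm:main} follows from a non-asymptotic comparison in which $f$, $\beta$ and $\Psi$ do not appear.

\begin{theorem}
\label{thm:compare}
Let $n\ge3$, and put
\[
d=mk,\qquad \kappa=\Big(\frac{\tilde\mu}{n}+\frac4{\sqrt n}\Big)\log^2 n,\qquad \eta=6d^2\kappa .
\]
If $\eta\le1$, then for every tuple and every Borel set $E\subseteq\R^{m\times k}$,
\[
\Prob[\widehat{\mb Y}\in E]\le e^{\eta}\,\Prob[\mb Y\in E]+e^{-d}+2nk\,e^{-\log^2(n)/8}.
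\]
\end{theorem}

The next two remarks, proved in Appendix~\ref{app:remarks}, show that the method depends neither on taking $n$ very large nor on the orthogonality condition.

\begin{remark}[Size of $n$]
\label{rem:size}
The threshold for $n$ is not quantified in \cite{CF}. For the stronger bound \eqref{eq:main} we use $\eta\le e^{-d/2}/12$. Much less is needed for the original bounds. For \eqref{eq:CF2} it suffices that $\eta\le1$. For \eqref{eq:CF1}, with $\nu$ as in (a) and $M>0$, it suffices that $\eta\le\min\{1,2m/(k\ell^2)\}$, where $\ell=\lceil 2M/\min(\lambda,M)\rceil$. When $\tilde\mu=O(\sqrt n)$, these two thresholds for $n$ are polynomial in $m$, $k$ and $\ell$.
\end{remark}

\begin{remark}[Orthogonality]
\label{rem:orth}
For large $n$, the bounds \eqref{eq:CF1}, with $\nu$ as in (a), and \eqref{eq:CF2} remain true if the columns of the $\mb P_i$ are only assumed to have unit length.
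\end{remark}

\section{Conclusions}

On a fixed tuple, a $\cP$-model inherits the tail bounds of the Gaussian matrix, up to a factor $e^\eta$ and two small additive terms. Concentration of a structured embedding is thus reduced to concentration for independent rows. The reduction needs no regularity of the nonlinearity and no combinatorial information about the model.

\begin{thebibliography}{99}

\bibitem{AC} N.~Ailon and B.~Chazelle. Approximate nearest neighbors and the fast Johnson--Lindenstrauss transform. In \emph{STOC}, 2006.

\bibitem{BBDS} J.~Blocki, A.~Blum, A.~Datta and O.~Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. In \emph{FOCS}, 2012.

\bibitem{spinners} M.~Bojarski, A.~Choromanska, K.~Choromanski, F.~Fagan, C.~Gouy-Pailler, A.~Morvan, N.~Sakr, T.~Sarl\'os and J.~Atif. Structured adaptive and random spinners for fast machine learning computations. In \emph{AISTATS}, 2017. arXiv:1610.06209.

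\bibitem{BT} J.~Bourgain and L.~Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. \emph{Israel J. Math.}, 57:137--224, 1987.

\bibitem{hashed} A.~Choromanska, K.~Choromanski, M.~Bojarski, T.~Jebara, S.~Kumar and Y.~LeCun. Binary embeddings with structured hashed projections. In \emph{ICML}, 2016. arXiv:1511.05212.

\bibitem{CF} K.~Choromanski and F.~Fagan. Fast nonlinear embeddings via structured matrices. arXiv:1604.07356, 2016.

\bibitem{Triple} K.~Choromanski, F.~Fagan, C.~Gouy-Pailler, A.~Morvan, T.~Sarl\'os and J.~Atif. TripleSpin -- a generic compact paradigm for fast machine learning computations. arXiv:1605.09046, 2016.

\bibitem{CS} K.~Choromanski and V.~Sindhwani. Recycling randomness with structure for sublinear time kernel expansions. In \emph{ICML}, 2016. arXiv:1605.09049.

\bibitem{MSW} S.~Mahabadi, S.~Silwal and T.~Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

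\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Oymak} S.~Oymak. Near-optimal sample complexity bounds for circulant binary embedding. arXiv:1603.03178, 2016.

\bibitem{RV} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.

\bibitem{Ver} R.~Vershynin. A simple decoupling inequality in probability theory. Expository note.

\bibitem{Yu} F.~X.~Yu, A.~Bhaskara, S.~Kumar, Y.~Gong and S.-F.~Chang. On binary embedding using circulant matrices. arXiv:1511.06480, 2015.

\end{thebibliography}

\appendix

\section{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:compare}}
\label{app:proof}

Call a random variable $W$ \emph{$\theta$-subgaussian} if $\E[e^{sW}]\le e^{s^2\theta^2/2}$ for all real $s$. Markov's inequality then gives $\Prob[|W|>\theta u]\le2e^{-u^2/2}$ for $u>0$. Below, $\xi_1,\dots,\xi_n$ are independent uniform signs. Since $\cosh s\le e^{s^2/2}$, the sum $\sum_a\xi_az_a$ is $\|\mb z\|_2$-subgaussian for every $\mb z\in\R^n$.

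\begin{lemma}
\label{lem:signs}
If $\|\mb C\|\le1$, $\|\mb x\|_\infty\le\theta$ and $\|\mb y\|_2\le1$, then
$W=\sum_{a\ne b}\xi_a\xi_b\,x_aC_{ab}y_b$ is $4\theta$-subgaussian.
\end{lemma}

\begin{proof}
For $S\subseteq\{1,\dots,n\}$ put $w_a=\sum_{b\notin S}C_{ab}\xi_by_b$ and $W_S=\sum_{a\in S}\xi_ax_aw_a$. The vector $\mb w$ is the image under $\mb C$ of a vector of length at most $1$, so
\begin{equation}
\label{eq:variance}
\sum_{a\in S}x_a^2w_a^2\le\theta^2 .
\end{equation}
Conditioning on the signs outside $S$ therefore shows that $W_S$ is $\theta$-subgaussian. For $a\neq b$, exactly a quarter of all sets $S$ contain $a$ and not $b$, so $W$ is the average of $4W_S$ over all $S$. By convexity, $\E[e^{sW}]\le\max_S\E[e^{4sW_S}]\le e^{s^2(4\theta)^2/2}$.
\end{proof}

\begin{lemma}
\label{lem:density}
Let $\mb Z\sim\mathcal N(0,\Sigma)$ and $\mb G\sim\mathcal N(0,\mb I)$ in $\R^d$, with $\|\Sigma-\mb I\|\le\delta\le\frac12$. Then for every Borel set $E$,
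\[
\Prob[\mb Z\in E]\le e^{6d\delta}\,\Prob[\mb G\in E]+e^{-d}.
\]
\end{lemma}

\begin{proof}
We have $\det\Sigma\ge(1-\delta)^d\ge e^{-2d\delta}$ and $\mb I-\Sigma^{-1}\preceq\delta\mb I$. On the ball $\|\mb z\|_2^2\le9d$, the ratio of the density of $\mb Z$ to that of $\mb G$ is thus
\[
(\det\Sigma)^{-1/2}\exp\Big(\tfrac12\mb z^\top(\mb I-\Sigma^{-1})\mb z\Big)\le e^{d\delta+9d\delta/2}\le e^{6d\delta}.
\]
Since $\mb Z$ has the law of $\Sigma^{1/2}\mb G$ and $\|\Sigma\|\le\frac32$, it lies outside this ball with probability at most
\[
\Prob[\|\mb G\|_2^2>6d]\le e^{-3d/2}\,\E[e^{\|\mb G\|_2^2/4}]=e^{-3d/2}\,2^{d/2}\le e^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
Write $\mb V=\mb U\mb T$, where $\mb U$ has $k$ orthonormal columns. Replacing $\mb V$ by $\mb U$ and $E$ by $\{\mb y:\mb y\mb T\in E\}$, we may assume that $\mb v^1,\dots,\mb v^k$ are orthonormal. Then $\mb Y$ is a standard Gaussian vector in $\R^d$.

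Put $L=\log n$ and $\mb x^j=\mb H\mb D_0\mb v^j$. The vectors $\mb x^j$ are orthonormal, and each of their $nk$ coordinates is $n^{-1/2}$-subgaussian. So, except with probability $2nk\,e^{-L^2/2}$, we have $\|\mb x^j\|_\infty\le L/\sqrt n$ for all $j$. Fix such a $\mb D_0$.

Given also $\mb D_1=\operatorname{diag}(\xi_1,\dots,\xi_n)$, the entries $\widehat Y_{i,j}=\langle\mb g,\mb P_i\mb D_1\mb x^j\rangle$ form a centered Gaussian vector. With $\mb C=\mb P_i^\top\mb P_{i'}$, its covariance is
\[
\Sigma_{(i,j),(i',j')}=\sum_aC_{aa}x^j_ax^{j'}_a+\sum_{a\ne b}\xi_a\xi_b\,x^j_aC_{ab}x^{j'}_b .
\]
If $i=i'$, the first sum is $\langle\mb x^j,\mb x^{j'}\rangle$, the corresponding entry of $\mb I$. If $i\ne i'$, its absolute value is at most $\tilde\mu L^2/n$. Since $\|\mb C\|\le\|\mb P_i\|\|\mb P_{i'}\|=1$, Lemma~\ref{lem:signs} bounds the absolute value of the second sum by $4L^2/\sqrt n$, except with probability $2e^{-L^2/2}$.

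Hence all $d^2$ entries of $\Sigma-\mb I$ lie in $[-\kappa,\kappa]$, except for pairs $(\mb D_0,\mb D_1)$ of total probability at most
\[
(2nk+2d^2)\,e^{-L^2/2}\le2nk\,e^{-L^2/8}.
\]
Here we used $L\ge1$ and $d^2\le n/24$, which follows from $\eta\le1$. For every other pair, $\|\Sigma-\mb I\|\le d\kappa\le\frac16$. Apply Lemma~\ref{lem:density} with $\delta=d\kappa$ and average over $(\mb D_0,\mb D_1)$.
\end{proof}

For part (a) of Theorem~\ref{thm:main} we use McDiarmid's inequality \cite{McD}. It states that if $X_1,\dots,X_r$ are independent random elements, and changing $X_l$ alone changes a measurable function $\Phi(X_1,\dots,X_r)$ by at most $b_l$, then $\Prob[|\Phi-\E\Phi|>K]\le2\exp(-2K^2/\sum_lb_l^2)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The assumption on $\tilde\mu$ gives $\eta\to0$. Take $n$ so large that $\eta\le e^{-d/2}/12$. Then
\[
(e^\eta-1)+e^{-d}\le2\eta+e^{-d}\le\big(\tfrac16+e^{-1/2}\big)e^{-d/2}\le\sqrt{2d/\pi}\;e^{-d/2}.
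\]
Apply Theorem~\ref{thm:compare} to $E=\{\mb y:|F(\mb y)-\Lambda_f(\mb V)|>K\}$. Since $e^\eta q(K)\le q(K)+(e^\eta-1)$, a given tuple fails with probability at most $p_0+q(K)$. Summing over the tuples gives \eqref{eq:main}.

(a) Apply McDiarmid's inequality to the $m$ independent rows of $\mb Y$. Changing a row one entry at a time gives $\bar\rho_i\le\sum_j\rho_{i,j}$, so $\bar\rho_i^{\,2}\le k\sum_j\rho_{i,j}^2$. For an orthogonal tuple the $mk$ entries of $\mb Y$ are independent, and the inequality may be applied to them instead.

(b) Here $F(\mb Y)-\Lambda_f$ is the mean of $m$ independent copies of $X=B-\E B$. For every $s\ge0$, Markov's inequality gives
\[
\Prob[F(\mb Y)-\Lambda_f>K]\le e^{-m(sK-\log\E[e^{sX}])}.
\]
Negative $s$ do not contribute to $\mathcal L(K)$, because $\log\E[e^{sX}]\ge0$. So this tail is at most $e^{-m\mathcal L(K)}$, and in the same way the lower tail is at most $e^{-m\mathcal L(-K)}$. For $K=m^{-1/(2\alpha)}$, both are at most $e^{-c_1\sqrt m}$.
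\end{proof}

\section{A counterexample to the printed value of $\nu$}
\label{app:counter}

Let $N=k=2$, let the domain be the unit sphere, and let $\Psi$ be the mean. With $\phi(x)=\max(-1,\min(1,x))$, put
\[
f(x)=\phi(10x),\qquad\beta(x_1,x_2)=\tfrac12\big(\phi(x_1)+\phi(x_2)\big).
\]
Then $M=1$, $\Lambda_f=0$ and $\rho_{i,j}=1/m$, so the printed value is $\nu=2/m$. Choose $K=0.9$, $\lambda=0.05$, $\epsilon=0.001$ and $\bar m=0$. Then $err=0.95$, and $p_{\lambda,\epsilon}=0$ because $f$ is $10$-Lipschitz.

Use the circulant model, in which the $\mb P_i$ are distinct cyclic shifts. It has $\tilde\mu=0$ and $\mu\le1$. Its coherence graphs have maximum degree at most $2$, so $\chi\le3$. For fixed $m$, as $n\to\infty$ through powers of two, the right side of \eqref{eq:CF1} therefore tends to
\begin{equation}
\label{eq:claimed}
\sqrt{4m/\pi}\;e^{-m}+2e^{-0.81m}.
\end{equation}

A standard normal variable exceeds $0.1$ with probability greater than $0.46$. So we can fix a small positive angle between the unit vectors $\mb v^1$ and $\mb v^2$, independent of $m$ and $n$, for which $\Prob[Y_{1,1}\ge0.1,\ Y_{1,2}\ge0.1]\ge0.45$. Let $E$ be the set of arrays with all entries at least $0.1$. Then $\Prob[\mb Y\in E]\ge0.45^m$, and $F=1>err$ on $E$. Theorem~\ref{thm:compare}, applied to the complement of $E$, gives
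\[
\liminf_{n\to\infty}p_{fail}(err)\ge0.45^m-e^{-2m}.
\]
Since $e^{-0.81}<0.445$, this exceeds \eqref{eq:claimed} for large $m$. For such $m$, the printed bound fails for all large $n$.

\section{Proofs of Remark \ref{rem:size} and Remark \ref{rem:orth}}
\label{app:remarks}

\begin{proof}[Proof of Remark \ref{rem:size}]
If $\eta\le1$, Theorem~\ref{thm:compare} gives $p_{fail}(u)\le\binom Nk(p_0+e^\eta q(u))$ for all $u>0$. Parts (a) and (b) of Theorem~\ref{thm:main} hold for every $n$, so \eqref{eq:CF2} follows at once.

For \eqref{eq:CF1} we may assume $err<\infty$ and $\nu>0$. Put $\Delta=\Delta^\Psi_{\min(\lambda,M)}$, so that $err\ge K+m\Delta$. Changing a row moves one argument of $\Psi$ by at most $2M$, which can be done in $\ell$ steps of size at most $\min(\lambda,M)$. Hence $\rho_{i,j}\le\bar\rho_i\le\ell\Delta$, and either choice of $\nu$ is at most $mk\ell^2\Delta^2$. Therefore
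\[
\frac{2\,err^2}{\nu}\ge\frac{2K^2}{\nu}+\frac{2m}{k\ell^2}\ge\frac{2K^2}{\nu}+\eta,
\]
and (a) gives $e^\eta q(err)\le2e^{-2K^2/\nu}$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:orth}]
Orthogonality of the columns was used only to obtain \eqref{eq:variance}. Consider row $a$ of $\mb C=\mb P_i^\top\mb P_{i'}$. Its nonzero entries to the right of the diagonal give a clique in $\mathcal G_{i,i'}$, and those to the left give a clique in $\mathcal G_{i',i}$. So it has at most $2\chi$ nonzero off-diagonal entries. Also $\sum_{a\ne b}C_{ab}^2\le2n\mu^2$. When $\|\mb x\|_\infty,\|\mb y\|_\infty\le L/\sqrt n$, the Cauchy--Schwarz inequality thus bounds the left side of \eqref{eq:variance} by $4\chi\mu^2L^4/n$. Hence Theorem~\ref{thm:compare} holds with $\kappa$ increased by $8\sqrt\chi\,\mu L^3/\sqrt n$.

If $\chi\mu\le\epsilon n^{1/4}$, the increase is at most $8\epsilon L^3n^{-1/4}$, which tends to $0$, and the proof of Theorem~\ref{thm:main} applies unchanged. Otherwise $p_{struct}\ge e^{-1/(8L^4)}$. Then $p_{struct}+p_0>1$ for large $n$, and \eqref{eq:CF1} and \eqref{eq:CF2} hold trivially.
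\end{proof}

\end{document}
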